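# SHARP CONDITIONS ON THE WEIGHTS IN REGRESSION-BASED DERIVATIVE-FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billups, Larson, and Graf proved that weighted regression on a strongly Λ-poised sample set gives fully quadratic models when the computational errors are $O(\Delta^3)$ and the ratio of the largest to the smallest weight is bounded. We replace this ratio by the quantities that govern the worst case. In every dimension $n\ge2$ and for every positive weight vector, we bound the weighted poisedness constant and the model error. The bounds are attained up to absolute constants and a doubling of Λ, provided Λ is not too small and there are at least twice as many points as interpolation requires. For families of weight vectors with more entries than interpolation requires, we obtain a necessary and sufficient condition for second-order convergence of a trust region method that accepts any strongly Λ-poised set. The condition exempts the largest weight when errors are present, and the three largest when values are exact. We also determine how quickly weights that decrease with distance may grow near the center of the trust region.

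**Key words.** Derivative-free optimization, weighted regression, Λ-poisedness, fully quadratic models.

**AMS subject classifications.** 90C56, 65K05, 65D10

## 1. Introduction.

Model-based derivative-free methods replace an expensive objective by a quadratic fitted to computed values in a trust region of radius Δ. When these values differ in accuracy or in distance from the iterate, it is natural to fit by weighted least squares. This paper asks which weights can be used without losing convergence.

Conn, Scheinberg, and Vicente [6, 7] showed that unweighted regression on a strongly Λ-poised set gives fully quadratic models, however many points the set contains. Billups, Larson, and Graf [3, Propositions 4.10 and 4.11] extended this to weighted regression with errors of size $O(\Delta^3)$. Their constants are proportional to $\operatorname{cond}(W)$, the ratio of the extreme weights. Consequently a model improvement algorithm may ignore the weights as long as this ratio stays bounded.

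Several other bounds for weighted least squares are known. The Kantorovich inequality, familiar from the study of misspecified weights [4], reduces the factor in the poisedness constant to $\frac12(\operatorname{cond}(W)+\operatorname{cond}(W)^{-1})$. This still depends only on the extreme weights. The bounds in [1, 11] hold for all weights, but they involve the worst-conditioned interpolation subset, which Λ does not control. Bounds for moving least squares cover particular weights on quasi-uniform [13] or random [12] points. Davydov and Schaback [8] treat irregular points and advocate inverse powers of the distance as weights. Recent bounds in derivative-free optimization, such as those in [2, 5], concern interpolation. We know of no earlier characterization of the weights for which the conclusions of [3] hold.

We give such a characterization for $n\ge2$. Suppose there are $p$ points with weights $w_1\ge\dots\ge w_p$, and let $q$ be the dimension of the space of quadratics. Let $a$ be the sum of the $p/(q\Lambda)^2$ smallest squared weights, counted fractionally. If the Hessian is $L$-Lipschitz and the errors are at most $\mathcal C\Delta^3$, then the model error is at most

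$$
\frac{3\Delta^3}{\sqrt a}\left[\mathcal C\Big(\sum_{i>1}w_i^2\Big)^{1/2}+L\Big(\sum_{i>3}w_i^2\Big)^{1/2}\right]
$$

(Theorem 4.3). For each individual weight vector, some strongly $2\Lambda$-poised set attains this bound up to an absolute factor, provided $p\ge2q$ and $\Lambda\sqrt q$ exceeds an absolute constant (Theorem 4.6). The same two theorems determine the weighted poisedness constant.

For families of weight vectors with $p>q$, strong poisedness turns out to be governed by the fourth moment of the weights (Corollary 4.7). Model accuracy and convergence of a basic trust region method are governed by the second moment (Theorem 5.1). Thus any proof that passes through weighted strong poisedness, as in [3], must exclude some admissible weights.

The remaining sections proceed as follows. We fix assumptions in §2 and define the models in §3. The upper and lower bounds are proved in §4 and applied to global convergence in §5. In §6 we treat weights that are tied to the positions of the points, including the heuristic of [3]. Concluding remarks are in §7.

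**Notation.** Throughout, $n\ge2$ and $q=(n+1)(n+2)/2$. Our $p$ and $q$ are the $p_1$ and $q_1$ of [3]. A *quadratic* is a polynomial of degree at most two. The Euclidean and spectral norms are written $\|\cdot\|$, and $e^i$ is the $i$th coordinate vector. The closed ball with center $x$ and radius Δ is $B(x;\Delta)$. We put $B=B(0;1)$ and $\|g\|_B=\max_B|g|$.

## 2. Background.

Let $Y=\{y^1,\dots,y^p\}\subset B(x;\Delta)$ be a sample set with computed values $\bar f_i=f(y^i)+E_i$.

**Assumption 2.1.** *The Hessian of $f$ is $L$-Lipschitz on $B(x;\Delta)$, and $|E_i|\le\mathcal C\Delta^3$ for all $i$.*

**Definition 2.2** ([7]). *A quadratic $m$ is $(\kappa_{ef},\kappa_{eg},\kappa_{eh})$-fully quadratic on $B(x;\Delta)$ if, throughout this ball,*

$$
|m-f|\le\kappa_{ef}\Delta^3,\qquad \|\nabla m-\nabla f\|\le\kappa_{eg}\Delta^2,\qquad \|\nabla^2m-\nabla^2f\|\le\kappa_{eh}\Delta .
$$

Replacing $f$ by $y\mapsto\Delta^{-3}f(x+\Delta y)$ preserves all of these constants. Except in §5, we therefore work on $B$.

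For a quadratic $Q$, central differences along unit vectors give $\|\nabla Q(0)\|\le\|Q\|_B$ and

$$
\|\nabla^2Q\|\le4\|Q\|_B,\qquad\text{hence}\qquad \max_B\|\nabla Q\|\le5\|Q\|_B. \tag{2.1}
$$

## 3. Model Construction.

Let $\phi(x)\in\mathbb R^q$ list a basis of the quadratics, and let $M$ have rows $\phi(y^i)^T$. The set $Y$ is *poised* if $M$ has rank $q$. Given positive weights, we number the points so that $w_1\ge\dots\ge w_p$ and put $W=\operatorname{diag}(w)$.

On a poised set, the model $m$ is the unique quadratic minimizing $\sum_iw_i^2(m(y^i)-\bar f_i)^2$. It is given by

$$
m(x)=\sum_i\ell_i(x)\bar f_i,\qquad \ell(x)=W^2M(M^TW^2M)^{-1}\phi(x). \tag{3.1}
$$

The $\ell_i$ are the weighted regression Lagrange polynomials. Formula (3.1) reproduces quadratics, so in particular $\sum_i\ell_i=1$.

**Definition 3.1** ([3, 7]). *A poised set $Y\subset B$ is strongly Λ-poised with respect to $w$ if $\max_B\|\ell(x)\|\le q\Lambda/\sqrt p$. When no weights are mentioned, unit weights are meant.*

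Given Λ, we write

$$
\tau=\frac{p}{(q\Lambda)^2}.
$$

**Lemma 3.2.** *A set $Y\subset B$ is strongly Λ-poised if and only if every quadratic $Q$ satisfies*

$$
\sum_iQ(y^i)^2\ge\tau\|Q\|_B^2. \tag{3.2}
$$

*In that case $\Lambda\ge q^{-1/2}$.*

*Proof.* Either property implies that $Y$ is poised. For unit weights, $\ell(x)$ lies in the range of $M$ and represents evaluation at $x$ on that range. Hence $\|\ell(x)\|^2=\max_{Q\ne0}Q(x)^2/\sum_iQ(y^i)^2$, which gives the equivalence. The matrix $(\ell_j(y^i))$ is an orthogonal projection of rank $q$, so $q=\sum_i\|\ell(y^i)\|^2\le q^2\Lambda^2$. ∎

We study two worst-case quantities. Both are suprema over all strongly Λ-poised sets of $p$ points in $B$, numbered in any order, and both are zero if there is no such set.

- $\Lambda^*(w,\Lambda)$ is the supremum of the weighted poisedness constant $(\sqrt p/q)\max_B\|\ell(x)\|$.
- $\kappa^*(w,\Lambda)$ is the supremum of $\|m-f\|_B$, where $f$ and the errors also range over everything allowed by Assumption 2.1.

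In this notation, [3, Proposition 4.11] states that $\Lambda^*\le\bar\theta\operatorname{cond}(W)\Lambda$, with $\bar\theta$ depending on $n$.

## 4. Error analysis and the distribution of the weights.

### 4.1. Measuring a weight vector.

Let $p\ge q$ and $\Lambda\ge q^{-1/2}$. With θ ranging over $[0,1]^p$, define

$$
a=\min\Big\{\sum_i\theta_iw_i^2:\ \sum_i\theta_i\ge\tau\Big\},\qquad
b=\max\Big\{\sum_i\theta_iw_i^4:\ \sum_i\theta_iw_i^2\le a\Big\}.
$$

The minimum is attained by taking the $\lfloor\tau\rfloor$ smallest weights and the fraction $\tau-\lfloor\tau\rfloor$ of the next. The maximum is attained by taking the largest weights first. Put $T_j=\sum_{i>j}w_i^2$ and

$$
\rho_1=\sqrt{T_1/a},\qquad \rho_3=\sqrt{T_3/a},\qquad \rho_*=\min\{\rho_1,\sqrt b/a\}.
$$

Since $\tau\le p/q\le p-3$, we have $1\le\rho_3\le\rho_1$.

### 4.2. Upper bounds.

**Lemma 4.1.** *If $Y\subset B$ is strongly Λ-poised, then every quadratic $Q$ satisfies*

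$$
\sum_iw_i^2Q(y^i)^2\ge a\|Q\|_B^2. \tag{4.1}
$$

*Moreover, for $x\in B$ and $j\in\{1,3\}$,*

$$
\sum_{i>j}|\ell_i(x)|\le\rho_j,\qquad \|\ell(x)\|\le\sqrt b/a. \tag{4.2}
$$

*Proof.* For $Q\neq0$, the numbers $\theta_i=Q(y^i)^2/\|Q\|_B^2$ lie in $[0,1]$, and their sum is at least τ by (3.2). This proves (4.1).

Fix $x\in B$ and let $R(y)=\phi(y)^T(M^TW^2M)^{-1}\phi(x)$. Then $\ell_i(x)=w_i^2R(y^i)$. Since (3.1) reproduces $R$,

$$
a\|R\|_B^2\le\sum_iw_i^2R(y^i)^2=R(x)\le\|R\|_B .
$$

Thus $\|R\|_B\le1/a$ and $\sum_iw_i^2R(y^i)^2\le1/a$. The Cauchy–Schwarz inequality, used as in the analysis of moving least squares [13], gives the first part of (4.2). The numbers $\theta_i=a^2R(y^i)^2$ are feasible in the definition of $b$, which gives the second. ∎

We will remove the three heaviest points from the Taylor error by Kergin interpolation [9], in the integral form due to Micchelli [10]. We include the proof of the case we need.

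**Lemma 4.2.** *If $\nabla^2f$ is $L$-Lipschitz on $B$ and $y^1,y^2,y^3\in B$, there is a quadratic $K$ such that*

$$
|f(y)-K(y)|\le\frac L6\|y-y^1\|\,\|y-y^2\|\,\|y-y^3\|\qquad(y\in B).
$$

*Proof.* Define

$$
g=\int_0^1\nabla f\big(y^1+s(y^2-y^1)\big)\,ds,\qquad
H(y)=\int_0^1\!\!\int_0^s\nabla^2f\big((1-s)y^1+(s-t)y^2+ty\big)\,dt\,ds .
$$

Two applications of the fundamental theorem of calculus give

$$
f(y)=f(y^1)+g^T(y-y^1)+(y-y^1)^TH(y)(y-y^2).
$$

Define $K$ by replacing $H(y)$ with $H(y^3)$. The claim follows from $\|H(y)-H(y^3)\|\le L\|y-y^3\|/6$. ∎

**Theorem 4.3.** *Let $n\ge2$, $p\ge q$, and $\Lambda\ge q^{-1/2}$. For every positive weight vector,*

$$
\Lambda^*(w,\Lambda)\le\frac{\sqrt p}{q}\min\Big\{3\rho_1,\frac{\sqrt b}{a}\Big\}\le\frac{3\sqrt p}{q}\rho_*,\qquad
\kappa^*(w,\Lambda)\le3\kappa,
$$

*where $\kappa=\mathcal C\rho_1+L\rho_3$. Under Assumption 2.1, the model on any strongly Λ-poised set in $B$ is $(3\kappa,17\kappa,14\kappa)$-fully quadratic.*

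*Proof.* From $\sum_i\ell_i=1$ and (4.2) we get $\|\ell(x)\|\le\sum_i|\ell_i(x)|\le1+2\rho_1\le3\rho_1$. Together with the second part of (4.2), this proves the bound on $\Lambda^*$.

The quadratic $K$ of Lemma 4.2 agrees with $f$ at $y^1,y^2,y^3$, and $\|f-K\|_B\le4L/3$. Therefore

$$
m(x)-f(x)=(K-f)(x)+\sum_{i>3}\ell_i(x)(f-K)(y^i)+\sum_i\ell_i(x)E_i
$$

has absolute value at most $\frac43L(1+\rho_3)+3\mathcal C\rho_1\le3\kappa$.

Let $f_2$ be the second-order Taylor polynomial of $f$ at the origin. Its errors on $B$ in value, gradient, and Hessian are at most $L/6$, $L/2$, and $L$. Since $L\le\kappa$, we have $\|m-f_2\|_B\le19\kappa/6$. Applying (2.1) to $m-f_2$ gives the derivative bounds. ∎

Since $a\ge\tau w_p^2$ and $b\le aw_1^2$, the theorem implies

$$
\Lambda^*\le\operatorname{cond}(W)\Lambda,\qquad \kappa\le\operatorname{cond}(W)\,q\Lambda\,(\mathcal C+L).
$$

Thus it contains the result of [3].

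### 4.3. Worst-case sample sets.

In this subsection $d=p-q\ge1$, and we assume

$$
\Lambda^2\ge\frac{C_0\,p}{qd},\qquad\text{or equivalently}\qquad \tau\le\frac{d}{C_0q}. \tag{4.3}
$$

Here $C_0\ge2$ is an absolute constant fixed in Lemma 4.4. Condition (4.3) always holds if $\Lambda^2\ge2C_0$. For $p\ge2q$ it holds if $\Lambda^2\ge2C_0/q$.

Our constructions place several points at the same site, and they are strongly $\frac32\Lambda$-poised. Formula (3.1) is continuous in the points. An arbitrarily small perturbation within $B$ therefore gives a strongly $2\Lambda$-poised set of distinct points with nearly the same model.

Let $h=1/\sqrt2$, $v=h(e^1+e^2)$, and $P(y)=2y_1y_2$, so that $P(v)=\|P\|_B=1$. The polynomial $P$ vanishes at the following $q-1$ *base sites*:

- the origin;
- the axis sites $\pm he^i$;
- the mixed sites $h(e^i+e^j)$, for $i<j$ and $(i,j)\ne(1,2)$.

The *base design* has $1+\lfloor d/12\rfloor$ points at the origin, $1+\lfloor d/(24n)\rfloor$ at each axis site, and $1+\lfloor d/(12q)\rfloor$ at each mixed site. It uses at most $q-1+d/4$ points.

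**Lemma 4.4.** *Assume (4.3), with $C_0$ sufficiently large. Let a list of $p$ points in $B$ contain the base design. Suppose it also contains at least $\tau/2$ copies of $v$, or that $\tau<1$ and it contains $h(e^1+\sqrt\tau e^2)$. Then the list is strongly $\frac32\Lambda$-poised.*

*Proof.* Write a quadratic as $Q=Q_0+\beta P$, where $Q_0$ has no $y_1y_2$ term, and put $S^2=\sum_iQ(y^i)^2$. At the base sites $Q=Q_0$. Hence the gradient $g$ and Hessian $H$ of $Q_0$ at the origin satisfy

$$
2hg_i=Q(he^i)-Q(-he^i),\qquad h^2H_{ii}=Q(he^i)+Q(-he^i)-2Q(0),
$$

and, for each mixed site,

$$
h^2H_{ij}=Q(he^i+he^j)-Q(he^i)-Q(he^j)+Q(0).
$$

Summing squares bounds $\|Q_0\|_B^2$ by an absolute multiple of

$$
n^2Q(0)^2+n\sum_{\text{axis sites}}Q^2+\sum_{\text{mixed sites}}Q^2\le\frac{36n^2+12q}{d}\,S^2 .
$$

Since $n^2\le2q$, we obtain $\|Q_0\|_B\le C_1\sqrt{q/d}\,S$ with $C_1$ absolute.

In the first case, $|\beta|\le|Q(v)|+\|Q_0\|_B\le\sqrt{2/\tau}\,S+\|Q_0\|_B$. In the second case, with $y=h(e^1+\sqrt\tau e^2)$,

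$$
\sqrt\tau\,|\beta|\le|Q(y)-Q(he^1)|+|Q_0(y)-Q_0(he^1)|\le\sqrt2\,S+5\sqrt\tau\,\|Q_0\|_B
$$

by (2.1). In both cases (4.3) gives $\|Q\|_B\le(\sqrt2+6C_1/\sqrt{C_0})\,S/\sqrt\tau$. Choose $C_0$ so that the factor in parentheses is at most $3/2$, and apply Lemma 3.2. ∎

We now put the lightest points where $P$ is large and a heavy group where $P$ is small but nonzero. Let $N=\lceil d/16\rceil$. Take disjoint groups from the $4N$ heaviest points, each with at most $N$ members and with squared weights summing to at least $\mu$. Assume $\mu\ge800a$ and set $\delta=10\sqrt{2a/\mu}\le1/2$. We use two arrangements.

- **Type I.** Two groups are placed at $z=he^1+\delta e^2$ and $he^1$.
- **Type II.** Four groups are placed at $z=\frac h2e^1+\delta e^2$, $he^1$, $0$, and $-he^1$.

In both, the $\lfloor\tau\rfloor$ lightest points are placed at $v$. If τ is not an integer, the next lightest is placed at $h(e^1+\sqrt{\tau-\lfloor\tau\rfloor}\,e^2)$. The remaining points complete the base design, and any surplus goes to the origin.

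There are enough points for this. The heavy and light points are disjoint because $4N+\lceil\tau\rceil\le5+3d/8\le p$. A group at a base site supplies the first point required there. So the number of points needed beyond $q+1$ is an integer not exceeding $d/4+4(N-1)+(\lceil\tau\rceil-1)<d$.

**Lemma 4.5.** *Both arrangements are strongly $\frac32\Lambda$-poised, and they remain so if the group at $z$ is moved anywhere in $B$. Let $u$ be the model fitted to the value one on that group and zero elsewhere. Then for every constant $c$,*

$$
\|u-c\|_B\ge\frac1{100}\sqrt{\mu/a}.
$$

*Proof.* Poisedness follows from Lemma 4.4. The quadratic $P/(2z_1\delta)$ fits all the data except at the light points, and the sum of $w_i^2P(y^i)^2$ over those points is exactly $a$. Its weighted sum of squared residuals is therefore $a/(4z_1^2\delta^2)\le2a/\delta^2=\mu/100$.

The model $u$ fits at least as well, so its residual at each heavy group has absolute value at most $1/10$. In particular $u(z)\ge9/10$. For Type I we also have $|u(z_1e^1)|\le1/10$. For Type II,

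$$
|u(z_1e^1)|=\big|\tfrac38u(he^1)+\tfrac34u(0)-\tfrac18u(-he^1)\big|\le\tfrac18 .
$$

In both cases $u$ changes by at least $3/4$ over a distance δ. By (2.1), $\|u-c\|_B\ge3/(20\delta)\ge\sqrt{\mu/a}/100$. ∎

**Theorem 4.6.** *There is an absolute constant $c_0>0$ with the following property. If $n\ge2$, $p>q$, and (4.3) holds, then for every positive weight vector,*

$$
\Lambda^*(w,2\Lambda)\ge c_0\sqrt{1-\frac qp}\;\frac{\sqrt p}{q}\,\rho_*,\qquad
\kappa^*(w,2\Lambda)\ge c_0\sqrt{1-\frac qp}\;(\mathcal C\rho_1+L\rho_3),
$$

*where $\rho_*,\rho_1,\rho_3$ are evaluated at Λ.*

*Proof.* We begin with $\kappa^*$. On any poised set, $f=0$ with all errors equal to $\mathcal C$ gives model error $\mathcal C$. The function $Ly_1^3/6$ gives model error at least $L/24$, by Chebyshev's theorem on monic polynomials. Since Lemma 4.4 provides a strongly $2\Lambda$-poised set,

$$
\kappa^*(w,2\Lambda)\ge\max\{\mathcal C,L/24\}. \tag{4.4}
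$$

For $j\in\{1,3\}$, deal the $(j+1)N$ heaviest points cyclically into $j+1$ groups. Because the weights are nonincreasing, the squared weights in each group sum to at least

$$
\sum_{k=1}^Nw_{k(j+1)}^2\ge\frac NpT_j\ge\frac{d}{16p}T_j=:\mu_j. \tag{4.5}
$$

If $\mu_j<800a$, then $\sqrt{d/p}\,\rho_j$ is bounded by an absolute constant, and (4.4) covers the corresponding term. Otherwise we apply Lemma 4.5.

For $j=1$, use Type I with $f=0$, error $\mathcal C$ on the group at $z$, and no other errors. The model error is $\mathcal C\|u\|_B\ge\mathcal C\sqrt{d/p}\,\rho_1/400$.

For $j=3$, use Type II with exact values of $f=L\psi$, where

$$
\psi(y)=\tfrac16y_1\big(y_1^2-\tfrac12\big).
$$

The Hessian of ψ is 1-Lipschitz, and $\|\psi\|_B=1/12$. Moreover $\psi(z)=-h^3/16$, while ψ vanishes at all the other sites. Hence $m=-Lh^3u/16$, and the model error is at least $Lh^3\|u\|_B/16-L/12$. Adding twice (4.4) gives $3\kappa^*\ge Lh^3\|u\|_B/16$. Together the two cases prove the bound on $\kappa^*$.

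We turn to $\Lambda^*$. Let $k$ be the least index with $\sum_{i\le k}w_i^2\ge a$, so that $k\le\lceil\tau\rceil$. Place the $k$ heaviest and the $\lfloor\tau\rfloor$ lightest points at $v$. These number between τ and $1+d/4$, so the remaining points can be placed at base sites so as to include the base design. Lemma 4.4 applies. There are exactly $q$ sites, so at each one the model equals the weighted mean of the data there. Consequently

$$
\|\ell(v)\|\ge\frac{\big(\sum_{i\le k}w_i^4\big)^{1/2}}{a+\sum_{i\le k}w_i^2}. \tag{4.6}
$$

If $w_1^2<a$, the numerator is at least $\sqrt b$ and the denominator is at most $3a$. Then $\|\ell(v)\|\ge\rho_*/3$, as required.

If $w_1^2\ge a$, then $b=aw_1^2$ and $\rho_*^2=\min\{w_1^2,T_1\}/a$. Put $\mu=da\rho_*^2/(16p)$. When $\mu<800a$, the bound $\|\ell(v)\|\ge1/2$ from (4.6) suffices. Otherwise use Type I with $y^1$ alone at $z$ and $y^2,\dots,y^{N+1}$ at $he^1$. The squared weights in each group sum to at least μ, and $u=\ell_1$. Lemma 4.5 gives $\|\ell_1\|_B\ge\sqrt{d/p}\,\rho_*/400$. ∎

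### 4.4. Families of weight vectors.

Fix $n\ge2$, and let $\mathcal W$ be a family of positive weight vectors whose lengths $p>q$ may vary. For $\alpha\in(0,1)$, let $\underline w(\alpha)$ be the $\lceil\alpha p\rceil$th smallest weight. With $\alpha=(q\Lambda)^{-2}$, the definition of $a$ gives

$$
\frac\alpha2\,\underline w(\alpha/2)^2\le\frac ap\le\alpha\,\underline w(\alpha)^2. \tag{4.7}
$$

Let $\hat w$ be $w$ with its first entry replaced by $\min\{w_1,\sqrt{T_1}\}$.

**Corollary 4.7.** *For such a family, $\sup_{\mathcal W}\Lambda^*(w,\Lambda)$ is finite for every Λ if and only if, for every $\alpha\in(0,1)$,*

$$
\sup_{w\in\mathcal W}\ \frac1{\underline w(\alpha)}\Big(\frac1p\sum_i\hat w_i^4\Big)^{1/4}<\infty .
$$

*Proof.* Since $1-q/p\ge1/(q+1)$, Theorems 4.3 and 4.6 show that the first property holds exactly when $p\rho_*^2$ is bounded on $\mathcal W$ for every Λ. Put $X=(p\sum_i\hat w_i^4)^{1/2}/a$. By (4.7), it suffices to prove $X\le p\rho_*^2\le X^2$.

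If $w_1^2\le T_1$, then $\hat w=w$ and $\rho_*^2=b/a^2$. Taking all $\theta_i$ equal in the definition of $b$ and using Cauchy–Schwarz, we obtain

$$
a\Big(\frac1p\sum_iw_i^4\Big)^{1/2}\le a\,\frac{\sum_iw_i^4}{\sum_iw_i^2}\le b\le\sum_iw_i^4,
$$

which is the claim. If $w_1^2>T_1$, then $\rho_*^2=\hat w_1^2/a\ge1$. The claim follows because $\hat w_1$ is the largest entry of $\hat w$. ∎

## 5. Global Convergence.

In [3], the bound on $\operatorname{cond}(W)$ serves only to make certified models uniformly fully quadratic. By Theorem 4.3, it can be replaced there by a bound on $\mathcal C\rho_1+L\rho_3$.

To prove a converse we use the following basic method. Like the model improvement algorithm of [3], it controls the geometry without regard to the weights. It also allows errors in the acceptance test.

**Algorithm WTR.**

**Step 0 (initialization).** Fix Λ, $\mathcal C\ge0$, $\eta\in(0,1)$, and a family $\mathcal W$. Choose $x^0$ and $0<\Delta_0\le\Delta_{\max}$. Set $k=0$.

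**Step 1 (model).** Take any $w\in\mathcal W$ and any set of matching size in $B(x^k;\Delta_k)$ that is strongly Λ-poised after scaling to $B$. Fit $m_k$ to values with errors at most $\mathcal C\Delta_k^3$.

**Step 2 (trial point).** Let $x^+$ minimize $m_k$ on $B(x^k;\Delta_k)$, and put $\pi_k=m_k(x^k)-m_k(x^+)$.

**Step 3 (update).** Evaluate $f$ at $x^k$ and $x^+$ with errors at most $\mathcal C\Delta_k^3$. The iteration is successful if the computed decrease is at least $\max\{\eta\pi_k,(2\mathcal C+1)\Delta_k^3\}$. In that case set $x^{k+1}=x^+$ and $\Delta_{k+1}=\min\{2\Delta_k,\Delta_{\max}\}$. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ by one and return to Step 1.

We measure second-order stationarity by $\varsigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}$.

**Theorem 5.1.** *Fix $n\ge2$, $\mathcal C\ge0$, and $\eta\in(0,1)$. Let $\mathcal W$ be a family of positive weight vectors of lengths $p>q$. Put $j=1$ if $\mathcal C>0$ and $j=3$ if $\mathcal C=0$. The following are equivalent.*

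1. *For every $\alpha\in(0,1)$,*
$$
\sup_{w\in\mathcal W}\ \frac1{\underline w(\alpha)}\Big(\frac1p\sum_{i>j}w_i^2\Big)^{1/2}<\infty .
$$
2. *For every Λ and $L$, the models allowed in Step 1 under Assumption 2.1 are fully quadratic with common constants.*
3. *For every Λ, and every $f$ that is bounded below and has a bounded, Lipschitz Hessian on $\mathbb R^n$, every run of Algorithm WTR satisfies $\varsigma(x^k)\to0$.*

*The equivalence also holds if statement 3 is restricted to runs with bounded model Hessians.*

*Proof.* By (4.7), statement 1 says that $\rho_j$ is bounded on $\mathcal W$ for every Λ. Since $\rho_3\le\rho_1$, Theorem 4.3 then gives statement 2.

Statement 2 implies statement 3 by a standard trust region argument (compare [7, Chapter 10]). Suppose $|m_k-f|\le\kappa_{ef}\Delta_k^3$ on each trust region. The computed decrease is then at least $\pi_k-2(\kappa_{ef}+\mathcal C)\Delta_k^3$. At an unsuccessful iteration this forces $\pi_k=O(\Delta_k^3)$, and hence

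$$
f(x^k)-\min_{B(x^k;\Delta_k)}f=O(\Delta_k^3).
$$

Consider steps of length $\Delta_k$ along the negative gradient and along a suitably signed eigenvector for the least eigenvalue. Taylor's theorem then gives $\varsigma(x^k)=O(\Delta_k)$ at unsuccessful iterations.

A successful iteration lowers $f$ by at least $\Delta_k^3$, and an unsuccessful one halves the radius. Since $f$ is bounded below, $\Delta_k\to0$. For large $k$, let $l\ge k$ be the first unsuccessful iteration. The radius doubles at each iteration from $k$ to $l-1$, so $\|x^l-x^k\|\le\Delta_l$. Since ς is Lipschitz, $\varsigma(x^k)=O(\Delta_l)\to0$.

Now suppose statement 1 fails. Then $\rho_j$ is unbounded on $\mathcal W$ for some Λ. As $\rho_j$ is nondecreasing in Λ, we may assume $\Lambda^2\ge2C_0$. The ratio $\mu_j/a$ from (4.5) is then also unbounded.

We claim that for every $A>0$ there are $w\in\mathcal W$ and a strongly $\frac32\Lambda$-poised list whose model $U$ satisfies

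$$
U(0)-\min_BU=\|U-U(0)\|_B=A. \tag{5.1}
$$

Here $U$ is fitted to data bounded by $\mathcal C$ if $\mathcal C>0$, and to exact values of ψ if $\mathcal C=0$.

If $\mathcal C>0$, take Type I with $\mu_1/a$ sufficiently large, and let $U=\lambda u$ for a suitable $\lambda\in[-\mathcal C,\mathcal C]$.

If $\mathcal C=0$, take Type II with $\mu_3/a$ so large that $\|U-U(0)\|_B>A$. Move the group at $z$ continuously to the origin. Poisedness is preserved, and at the end all data vanish. At some intermediate position, therefore, $\|U-U(0)\|_B=A$. Since ψ is odd, reflecting the list through the origin replaces $U(y)$ by $-U(-y)$. One of the two lists satisfies (5.1), which proves the claim.

Put $\chi=1$ if $\mathcal C=0$ and $\chi=0$ otherwise. Let $f$ be smooth, compactly supported, and equal to $-x_1^2/2+\chi x_1^3/6$ on $B$. Run the algorithm with parameter $2\Lambda$ from $x^0=0$ and $\Delta_0\le1$, using exact values in Step 3. While $x^k=0$, scale the list from (5.1) with $A=2/(\eta\Delta_k)$ to the trust region. Since regression reproduces quadratics,

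$$
m_k(\Delta_ky)=-\tfrac12\Delta_k^2y_1^2+\Delta_k^3\big(U(y)+\chi y_1/12\big).
$$

Thus $\eta\pi_k\ge(2-\frac1{12})\Delta_k^2$, whereas the actual decrease is at most $\frac23\Delta_k^2$. The iteration is unsuccessful, and $\|\nabla^2m_k\|<2+8/\eta$ by (2.1). Both facts survive a small perturbation that makes the points distinct. Hence $x^k=0$ and $\varsigma(x^k)=1$ for all $k$, with bounded model Hessians. ∎

For an illustration, take $w_i=i^{-\gamma}$ with $\gamma\ge0$, and let $p$ range over all integers above $q$.

| Property, uniformly in $p$ | Holds exactly when |
|---|---|
| $\operatorname{cond}(W)$ is bounded | $\gamma=0$ |
| Strong poisedness transfers, for every Λ | $\gamma<1/4$ |
| Models are fully quadratic and WTR converges, for every Λ | $\gamma<1/2$ |

## 6. Weights That Depend on Distance.

So far any weight could be attached to any point. More can be said when the weight depends on the distance $t_i=\|y^i\|$ from the center. Let $f_2$ again be the Taylor polynomial at the origin, and put $r_i=\bar f_i-f_2(y^i)$. Then $D=m-f_2$ is the model fitted to the $r_i$. Regression is an orthogonal projection in the weighted norm, so on a strongly Λ-poised set (4.1) gives

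$$
a\|D\|_B^2\le\sum_iw_i^2r_i^2. \tag{6.1}
$$

We first treat the heuristic of [3, §6.1], reading its standard deviations as error bounds. The estimate is close in spirit to those of [8] for inverse-power weights.

**Proposition 6.1.** *Let $Y\subset B$ be strongly Λ-poised, let $\nabla^2f$ be $L$-Lipschitz on $B$, and let $|E_i|\le\sigma_i$ with $0<\sigma_i\le\mathcal C$. If $w_i=(\gamma t_i^6+\sigma_i^2)^{-1/2}$ with $\gamma>0$, then, whatever the value of $\operatorname{cond}(W)$,*

$$
\|m-f_2\|_B\le q\Lambda\sqrt{(\gamma+\mathcal C^2)\big(1+L^2/(36\gamma)\big)} .
$$

*Proof.* Since $|r_i|\le Lt_i^3/6+\sigma_i$, Cauchy–Schwarz gives $w_i^2r_i^2\le1+L^2/(36\gamma)$. Also $a\ge\tau/(\gamma+\mathcal C^2)$. Apply (6.1). ∎

Now let $\omega:(0,1]\to[1,\infty)$ be nonincreasing and put $w_i=\omega(t_i)$. A point at the origin may have any weight that is at least one. Suppose $|E_i|\le\mathcal Ct_i^\beta$, where $0\le\beta\le3$ and $0^0=1$. We call ω *admissible* if, for each Λ, the error $\|m-f\|_B$ is bounded uniformly over all strongly Λ-poised sets in $B$, all such errors, and all $f$ with $L$-Lipschitz Hessian.

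**Theorem 6.2.** *Let $n\ge2$ and $L>0$. Put $s=\max\{\beta,(1+\beta)/2\}$ if $\mathcal C>0$, and $s=3$ if $\mathcal C=0$. A nonincreasing $\omega\ge1$ is admissible if and only if $\Omega=\sup_{0<t\le1}t^s\omega(t)$ is finite.*

*Proof.* Suppose Ω is finite. If $\mathcal C=0$, take $\beta=3$. With $G=\mathcal C+L/6$, we have $|r_i|\le Gt_i^\beta$ and $a\ge\tau$. For $\beta\ge1$, inequality (6.1) gives $\|D\|_B\le q\Lambda\Omega G$.

For $\beta<1$, renumber the points so that $t_1\le\dots\le t_p$. Let $\bar r$ be the mean of the $r_i$ with weights $w_i^2$, so that $|\bar r|\le G$. By the normal equations, $V=D-\bar r$ has weighted mean zero, and

$$
\sum_iw_i^2V(y^i)^2=\sum_iw_i^2V(y^i)r_i
=\frac{\sum_{i<k}w_i^2w_k^2\,\big(V(y^i)-V(y^k)\big)(r_i-r_k)}{\sum_iw_i^2}.
$$

For $i<k$, the two differences are bounded by $10t_k\|V\|_B$ and $2Gt_k^\beta$. The right side is therefore at most

$$
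20G\|V\|_B\sum_kw_k^2t_k^{1+\beta}\le20Gp\,\Omega^2\|V\|_B .
$$

By (4.1), $\|V\|_B\le20G(q\Lambda\Omega)^2$. Hence ω is admissible.

Conversely, suppose ω is admissible. Let $Z$ consist of $v$ and one point at each base site, with weight one at the origin. This set is poised. By Lemma 3.2, there is a fixed Λ such that $Z$ together with any four or fewer points of $B$ is strongly Λ-poised. By monotonicity it suffices to consider $t<1/2$. The constants $C_2$ and $C_3$ below do not depend on $t$.

If $\mathcal C>0$, put $\delta=\min\{t,1/\omega(t)\}$ and add the two points $y^\pm=\sqrt{t^2-\delta^2}\,e^1\pm\delta e^2$. Take $f=0$, with errors $\pm\mathcal Ct^\beta$ at $y^\pm$ and none on $Z$. The normal equation for the monomial $y_2$, together with (2.1), gives

$$
2\mathcal C\omega(t)^2\delta t^\beta=\sum_{y^i\in Z}w_i^2m(y^i)y^i_2+\omega(t)^2\delta\big(m(y^+)-m(y^-)\big)\le C_2\|m\|_B .
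$$

Thus $\min\{\omega(t)^2t^{1+\beta},\omega(t)t^\beta\}$ is bounded, and so is $t^s\omega(t)$.

If $\mathcal C=0$, we may scale so that $L=6$ and take $f=y_1^3$. For $A\ge1$, add the four points $\xi_ke^1+(\xi_k^3/A)e^2$, where $\xi_k=kt/8$ and $k=1,\dots,4$. Their weights are at least $\omega(t)$, and $f$ agrees with the quadratic $Ay_2$ on them. Comparing $m$ with this quadratic shows that the residuals of $m$ at the four points are at most $C_3A/\omega(t)$.

The third difference of the numbers $\xi_k^3$ is $6(t/8)^3$, while that of the numbers $m(\xi_ke^1)$ is zero. By (2.1),

$$
6(t/8)^3\le8\left(\frac{C_3A}{\omega(t)}+\frac{5t^3\|m\|_B}{A}\right).
$$

If $t^3\omega(t)$ were unbounded, we could take $A=\epsilon t^3\omega(t)\to\infty$ with a sufficiently small fixed $\epsilon>0$. The inequality would then force $\|m\|_B\to\infty$, contradicting admissibility. ∎

In particular, the weights $t^{-s}$ with $s\ge0$ are admissible for exact values precisely when $s\le3$. The exponent in the heuristic of [3] is therefore the largest possible. If every value may carry an error of order $\Delta^3$ and the weights depend on distance alone, the limit falls to $s\le1/2$.

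## 7. Summary and Conclusions.

The ratio of the extreme weights does not determine the reliability of weighted regression on strongly poised sets. Under the hypotheses of Theorem 4.6, with $p\ge2q$, we have found the worst-case poisedness constant and model error for every weight vector, up to absolute factors and a doubling of Λ. For $n\ge2$ and $p>q$, these estimates yield an exact condition for the convergence of Algorithm WTR. It compares a second moment of the weights with their lower quantiles, and it omits one weight when errors are present and three when they are absent.

The results are worst-case statements about bounded errors. A particular sample set may tolerate weights that violate the condition, and so may a model improvement algorithm that takes the weights into account. Random errors can average out, and we have not addressed the corresponding question for them.

## REFERENCES

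[1] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra and its Applications, 139 (1990), pp. 165–170.

[2] A. S. Berahas, L. Cao, and K. Scheinberg, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[3] S. C. Billups, J. Larson, and P. Graf, *Derivative-free optimization of expensive functions with computational error using weighted regression*, SIAM Journal on Optimization, 23 (2013), pp. 27–53.

[4] D. A. Bloch and L. E. Moses, *Nonoptimally weighted least squares*, The American Statistician, 42 (1988), pp. 50–53.

[5] A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Geometry of sample sets in derivative-free optimization: Polynomial regression and underdetermined interpolation*, IMA Journal of Numerical Analysis, 28 (2008), pp. 721–748.

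[7] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[8] O. Davydov and R. Schaback, *Minimal numerical differentiation formulas*, Numerische Mathematik, 140 (2018), pp. 555–592.

[9] P. Kergin, *A natural interpolation of $C^K$ functions*, Journal of Approximation Theory, 29 (1980), pp. 278–293.

[10] C. A. Micchelli, *A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation*, Rocky Mountain Journal of Mathematics, 10 (1980), pp. 485–497.

[11] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra and its Applications, 112 (1989), pp. 189–193.

[12] S. Tapiro-Moshe, Y. Aizenbud, and B. Sober, *Moving least squares without quasi-uniformity: A stochastic approach*, arXiv:2601.13782, 2026.

[13] H. Wendland, *Local polynomial reproduction and moving least squares approximation*, IMA Journal of Numerical Analysis, 21 (2001), pp. 285–300.
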